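# Asymptotic Task-Based Quantization under the Additive Noise Model: A Proof by Completing Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many receivers digitize a signal only to estimate another quantity from it. When the digitization uses identical scalar quantizers, the estimate can be improved by linearly combining the observations first. Shlezinger, Eldar, and Rodrigues characterized the best such system with linear digital processing, and its mean-squared error (MSE) for asymptotically large inputs. They assume stationary signals with separable covariance, a linear minimum MSE (MMSE) estimator, and additive white quantization noise. In this work we give a short proof of their theorem in the same model, after making three corrections to its statement. One identity between squared norms yields both the optimality of the system and its error, with no use of majorization, singular value trace inequalities, or Karush–Kuhn–Tucker (KKT) conditions. Szegő's theorem then gives the large-input limit.

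## I. Introduction

A quantizer that serves an estimation task need not represent its input faithfully. Task-based quantization exploits this freedom by placing an analog combiner in front of a bank of scalar quantizers, and designing it jointly with the digital estimator. The optimal linear system for inputs of fixed size was found by Shlezinger, Eldar, and Rodrigues in [1]. The main theorem of their subsequent work [2, Thm. 3] treats large correlated inputs, such as those of massive multiple-input multiple-output (MIMO) receivers. Both works model the quantization error as additive white noise.

The proof in [2] takes the finite-size solution from [1] and applies Szegő's theorem. That solution is derived in four stages:

1. The digital matrix is eliminated using the linear MMSE formula.
2. The left singular vectors of the combiner are found by majorization.
3. Its right singular vectors are found by a trace inequality.
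4. Its singular values are found from the KKT conditions of a concave program.

Recent works on related receivers follow variants of this route [3]–[5].

Similar optimization problems have been studied outside quantization. With a total power constraint in place of the quantizer support, one obtains the classical problem of linear coding for vector channels [6]. The work [7] optimizes the product of the encoder and the decoder, which leads to a convex problem with a squared nuclear norm. It assumes that there are enough channels for this product to have no rank constraint. The work [8] solves a related factorization problem arising from dropout, by equalizing the factors, passing to the nuclear norm, and thresholding singular values.

In this work we prove [2, Thm. 3], in its additive noise model, without solving any intermediate optimization problem. We split the task matrix at the water level and complete two squares. The resulting identity bounds the error of every combiner and every digital matrix at once, and the proposed system meets the bound by substitution. Besides elementary linear algebra and calculus, the proof uses only Szegő's theorem. We also prove that the water level converges, which [2] leaves implicit. The statement in [2] needs three corrections, which are listed in Subsection III-C, and it is the corrected statement that we prove.

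The ingredients of the identity have precedents. The splitting is the one used to verify singular value thresholding in [9]. A square in the decoder is completed in the Lagrangian argument of [7, Lem. 3], which is the closest earlier step that we know. The rank estimate is the Eckart–Young inequality [10], whose short proof we include. Equalizing variances with a Fourier matrix is familiar from transceiver design [11]. Our contribution is to combine these ideas into one identity that replaces all four stages above.

Section II recalls the quantizer model and Szegő's theorem. Section III formulates the problem and states the result, and Section IV concludes. The proof is in the Appendix.

We write $(\cdot)^H$ for the conjugate transpose, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The indicator of a condition is $\delta_{(\cdot)}$, and $a^+=\max(a,0)$. As in [2], $\varphi(a)\triangleq(a-1)^+$.

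## II. Preliminaries

We begin with the description of dithered quantization [12] that is used in [2].

**Definition 1 (Additive noise model).** A bank of $P$ scalar quantizers, with support $\gamma$ and $\tilde M$ levels per real dimension, maps $x\in\mathbb C^P$ to $q=x+e$. The noise $e$ has zero mean and covariance $\sigma^2I_P$, and is uncorrelated with the observed and desired signals. Here

$$
\sigma^2=\frac{4\gamma^2}{3\tilde M^2},\qquad
\gamma^2=\kappa\max_{l}\mathbb E|x_l|^2,\qquad
\kappa=\eta^2\Big(1-\frac{2\eta^2}{3\tilde M^2}\Big)^{-1},
$$

where $0<\eta<\sqrt{3/2}\,\tilde M$ is fixed.

Equivalently,

$$
\sigma^2=\beta\max_l\mathbb E|x_l|^2,\qquad \beta\triangleq\frac{4\kappa}{3\tilde M^2}. \tag{1}
$$

This model neglects overload and the dependence of the noise variance on the input value. The theorem of [2] is derived within it, and all our statements concern it as well.

Next, let $c[\cdot]$ be an absolutely summable autocorrelation with $c[0]=1$ and spectrum $s(\omega)\ge0$. Let $C$ be the $N\times N$ matrix with entries $c[k-k']$, and let $\lambda_{C,k}$ be its eigenvalues. They lie in $(0,\max s]$, since the quadratic form of $C$ is the average of $s$ times the squared modulus of a trigonometric polynomial. Szegő's theorem [13] states that for every continuous $f$ on $[0,\infty)$,

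$$
\lim_{N\to\infty}\frac1N\sum_{k=1}^N f(\lambda_{C,k})=\frac1{2\pi}\int_0^{2\pi}f(s(\omega))\,d\omega. \tag{2}
$$

## III. Task-Based Quantization of Large-Scale Data

### A. Problem Formulation

The desired vector $g\in\mathbb C^{KN}$ and the observed vector $y\in\mathbb C^{LN}$, where $K\le L$, have zero mean and covariances $\Sigma_g\otimes C$ and $\Sigma_y\otimes C$. The MMSE estimate of $g$ from $y$ is assumed to be $\tilde g=(\Gamma\otimes I_N)y$, with $\Gamma\in\mathbb C^{K\times L}$. Its error per entry is

$$
\mu^{\rm MMSE}=\frac1K{\rm Tr}\big(\Sigma_g-\Gamma\Sigma_y\Gamma^H\big).
$$

We take $\Sigma_y$ nonsingular and $\Gamma\neq0$, as the formulas of [2] require.

A system consists of a combiner $A\in\mathbb C^{P\times LN}$, with $1\le P\le LN$, and a digital matrix $B\in\mathbb C^{KN\times P}$. The quantizers of Definition 1 map $Ay$ to $q$, and the average MSE is

$$
\mu_N(A,B)=\frac1{KN}\,\mathbb E\|g-Bq\|^2 .
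$$

Let $r=P/(LN)$ be the analog combining ratio, and let $P_q=\lfloor P/N\rfloor$. At quantization rate $R$, the resolution is $\tilde M=\lfloor2^{R/(2r)}\rfloor$.

Limits are taken as $N\to\infty$ with $\tilde M$, $\eta$, and $P_q$ fixed, and with $P/N\to p>0$. This includes the case of fixed $R$ and $r$, for which $p=rL$.

### B. Hardware-Limited Quantization

Let $\tilde\Gamma=\Gamma\Sigma_y^{1/2}$ have singular values $\phi_1\ge\dots\ge\phi_K$ and right singular vector matrix $V_A\in\mathbb C^{L\times L}$. Set $\phi_i=0$ for $i>K$. Let $V_C$ be a unitary eigenvector matrix of $C$, and define the task matrix

$$
T\triangleq\tilde\Gamma\otimes C^{1/2}.
$$

The columns of $V_A\otimes V_C$ are right singular vectors of $T$, with singular values $\phi_i\sqrt{\lambda_{C,k}}$. Sort these values as $\lambda_1\ge\dots\ge\lambda_{LN}$, and let $V$ contain the columns in the same order. When $C=I_N$, we take $V=V_A\otimes I_N$.

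**Theorem 1.** *In the setting of Subsection III-A, with the noise model of Definition 1, the average MSE is minimized for every $N$ and $P$ by the following system. The combiner is*

$$
A^{\rm o}=U_A\Lambda_AV^H\big(\Sigma_y^{-1/2}\otimes C^{-1/2}\big),
$$

*where:*

- *$\Lambda_A$ is a $P\times LN$ diagonal matrix with $(\Lambda_A)_{l,l}=\big(\frac\beta r\varphi(\zeta_N\lambda_l)\big)^{1/2}$, and $\zeta_N>0$ is the unique solution of*

$$
\frac\beta P\sum_{l=1}^P\varphi(\zeta_N\lambda_l)=1. \tag{3}
$$

- *$U_A$ is any unitary matrix for which $U_A\Lambda_A\Lambda_A^HU_A^H$ has equal diagonal entries. The unitary discrete Fourier transform (DFT) matrix is one such choice.*

*The support satisfies $\gamma^2=\kappa/r$, and the digital matrix is*

$$
B^{\rm o}=(\Gamma\Sigma_y\otimes C)(A^{\rm o})^H\Big(A^{\rm o}(\Sigma_y\otimes C)(A^{\rm o})^H+\frac{4\gamma^2}{3\tilde M^2}I_P\Big)^{-1}. \tag{4}
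$$

*In each of the following cases, $\zeta_N$ converges to some $\zeta>0$ and the minimal average MSE converges to the stated value $\mu^{\rm HL}$.*

*(i) If $P_q\ge{\rm rank}(\Gamma\Sigma_y\Gamma^H)$, then*

$$
\mu^{\rm HL}=\mu^{\rm MMSE}+\frac1{2\pi}\int_0^{2\pi}\frac1K\sum_{i=1}^K\frac{\phi_i^2s(\omega)}{\varphi\big(\zeta\phi_i\sqrt{s(\omega)}\big)+1}\,d\omega, \tag{5}
$$

*where $\zeta$ is the unique solution of $\frac{\beta}{2\pi p}\sum_{i=1}^K\int_0^{2\pi}\varphi\big(\zeta\phi_i\sqrt{s(\omega)}\big)d\omega=1$.*

*(ii) If $c[\tau]=0$ for all $\tau\ne0$, then for every $P_q\ge0$,*

$$
\begin{aligned}
\mu^{\rm HL}={}&\mu^{\rm MMSE}+\frac1K\sum_{i=1}^{\min(K,P_q)}\frac{\phi_i^2}{\varphi(\zeta\phi_i)+1}\\
&+\frac{\delta_{(P_q<K)}}K\Bigg(\sum_{i=P_q+1}^K\phi_i^2-(p-P_q)\frac{\phi_{P_q+1}^2\,\varphi(\zeta\phi_{P_q+1})}{\varphi(\zeta\phi_{P_q+1})+1}\Bigg),
\end{aligned} \tag{6}
$$

*where $\zeta$ is the unique solution of $\frac\beta p\big(\sum_{i\le P_q}\varphi(\zeta\phi_i)+(p-P_q)\varphi(\zeta\phi_{P_q+1})\big)=1$.*

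*Proof:* See the Appendix.

The proof writes $T=S+Z$, where $Z$ is $T$ with its singular values clipped at $1/\zeta_N$. Each part is then controlled by one hardware limitation. The support rule limits what can be recovered of $Z$, and the number of quantizers limits what can be recovered of $S$.

Cases (i) and (ii) leave out correlated inputs with few quantizers. The same argument covers them too, although this extension is not needed for Theorem 1. Let $\lambda(t)$, $0<t<L$, be the nonincreasing rearrangement of the $L$ functions $\phi_i\sqrt{s(\omega)}$, each taken with the measure $d\omega/2\pi$.

**Corollary 1.** *In the setting of Theorem 1, without assuming (i) or (ii), the minimal average MSE converges to*

$$
\mu^{\rm MMSE}+\frac1K\int_0^p\frac{\lambda(t)^2}{\varphi(\zeta\lambda(t))+1}\,dt+\frac1K\int_p^L\lambda(t)^2\,dt,
$$

*where $\zeta$ is the unique solution of $\frac\beta p\int_0^p\varphi(\zeta\lambda(t))\,dt=1$.*

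*Proof:* For $t$ uniform on $(0,L)$, (2) shows that $\lambda_{\lceil Nt\rceil}$ converges in distribution to $\lambda(t)$. Convergence in distribution implies convergence of quantile functions at every continuity point of the limit [14, Lem. 21.2]. Hence $\lambda_{\lceil Nt\rceil}\to\lambda(t)$ for almost every $t$. By bounded convergence, $\frac1N\sum_{l\le P}f(\lambda_l)\to\int_0^pf(\lambda(t))\,dt$ for every continuous $f$. Step 4 of the Appendix now applies, with this integral as $\mathcal I(f)$. ∎

### C. Relation to the Original Statement

Theorem 1 corrects the arXiv text of [2, Thm. 3] in three places.

1. The $\lambda_l$ are the singular values of $\tilde\Gamma\otimes C^{1/2}$, not of $\tilde\Gamma\otimes C$. The proof in [2, App. C] already uses the former.
2. The combiner contains $V^H$, not $V_A^H\otimes I_N$. That is, it must also diagonalize $C$ and sort the modes.
3. The last term of (6) carries the factor $1/K$. This factor is present in the massive MIMO specialization [2, Prop. 3].

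The first two corrections have no effect when $C=I_N$. The following example shows that the second is necessary in general.

**Example 1.** Let $K=L=1$, $g=y$, $\Sigma_y=1$, $P=N$, and $s(\omega)=1+2\rho\cos\omega$ with small $\rho>0$. The uncorrected combiner is $U_A\Lambda_AC^{-1/2}$. Put $x_l=(\Lambda_A)_{l,l}^2/\beta$, so that the $x_l$ have mean $1/\beta$. Since $C$ has unit diagonal, the best digital matrix for this combiner gives the error

$$
\frac1N\sum_{l=1}^N\frac1{1+x_l}\ge\frac\beta{1+\beta}.
$$

Now let $m=\frac1{2\pi}\int_0^{2\pi}\sqrt{s(\omega)}\,d\omega<1$. For small $\rho$, the value $\zeta=(1+\beta)/(\beta m)$ satisfies $\zeta\sqrt{s(\omega)}>1$ for all $\omega$ and solves the equation in case (i). Thus (5) equals $m^2\beta/(1+\beta)$, which the uncorrected combiner cannot attain.

## IV. Conclusions

In this work we proved the corrected form of [2, Thm. 3], within its additive noise model, from one matrix identity and Szegő's theorem. The identity treats the combiner and the digital matrix together, so no separate optimization of singular vectors or singular values is needed. The quantizers enter only through (1), so the argument also applies to any other additive white noise model in which the noise variance is a fixed multiple of the largest input variance.

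## Appendix: Proof of Theorem 1

We first derive an identity for the MSE. We then use it to bound the MSE of every system, show that the bound is attained, and let $N\to\infty$.

The left side of (3), as a function of $\zeta_N$, is continuous, zero at the origin, unbounded, and strictly increasing wherever it is positive. Hence $\zeta_N$ exists and is unique.

**Step 1: The identity.** The vector $w=(\Sigma_y\otimes C)^{-1/2}y$ has identity covariance. We have $\tilde g=Tw$ and $Ay=Fw$, where $F=A(\Sigma_y\otimes C)^{1/2}$. The vectors $g-\tilde g$, $w$, and $e$ are mutually uncorrelated, so

$$
J\triangleq KN\big(\mu_N(A,B)-\mu^{\rm MMSE}\big)=\|T-BF\|^2+\sigma^2\|B\|^2 .
$$

By (1), and since a maximum is at least an average,

$$
\sigma^2=\beta\max_l(FF^H)_{l,l}\ge\frac\beta P\|F\|^2. \tag{A.1}
$$

The choice $A=0$ gives the same error as $B=0$ with any combiner, so we may assume that $\sigma>0$.

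Write $T=\sum_l\lambda_lu_lv_l^H$, where $v_l$ is the $l$th column of $V$ and the $u_l$ with $\lambda_l>0$ are orthonormal. Set the remaining $u_l$ to zero. Put

$$
\theta=1/\zeta_N,\qquad d_l=(\lambda_l-\theta)^+=\theta\,\varphi(\zeta_N\lambda_l),
$$

so that (3) reads $\sum_{l\le P}d_l=P\theta/\beta$. Split $T=S+Z$, with

$$
S=\sum_ld_l\,u_lv_l^H,\qquad Z=\sum_l\min(\lambda_l,\theta)\,u_lv_l^H .
$$

Then, for every $F$ and $B$,

$$
\boxed{\,J=\|T\|^2-\|S\|^2+\|S-BF\|^2+\big\|\sigma B-\sigma^{-1}ZF^H\big\|^2-\sigma^{-2}\|ZF^H\|^2.\,} \tag{A.2}
$$

To check this, expand the squares. The two cross terms on the right are $-2\,{\rm Re}\,{\rm Tr}(S^HBF)$ and $-2\,{\rm Re}\,{\rm Tr}(Z^HBF)$, and their sum is the cross term of $\|T-BF\|^2$. The other terms reduce to $\|T\|^2+\|BF\|^2+\sigma^2\|B\|^2$.

**Step 2: Lower bound.** The singular values of $Z$ are at most $\theta$, so (A.1) gives

$$
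\sigma^{-2}\|ZF^H\|^2\le\frac{\theta^2\|F\|^2}{\sigma^2}\le\frac{\theta^2P}\beta=\theta\sum_{l\le P}d_l. \tag{A.3}
$$

Since $F$ has only $P$ rows, there is an orthogonal projection $\Pi$ of rank at most $P$ with $F\Pi=F$. The numbers $\pi_l=\|\Pi v_l\|^2$ lie in $[0,1]$ and sum to at most $P$. As the $d_l$ are nonincreasing,

$$
\|S-BF\|^2\ge\|S(I-\Pi)\|^2=\sum_ld_l^2(1-\pi_l)\ge\sum_{l>P}d_l^2. \tag{A.4}
$$

Insert (A.3) and (A.4) into (A.2), and discard the square containing $\sigma B$. Using $d_l(d_l+\theta)=\lambda_ld_l$, we obtain

$$
J\ge\|T\|^2-\sum_{l\le P}\lambda_ld_l. \tag{A.5}
$$

**Step 3: Attainment.** The entries of the unitary DFT matrix all have modulus $P^{-1/2}$, so it equalizes the diagonal of any diagonal matrix. A valid $U_A$ therefore exists.

For $A=A^{\rm o}$ we have $F=U_A\Lambda_AV^H$. By (3), every diagonal entry of $FF^H$ equals $\|\Lambda_A\|^2/P=1/r$. Thus $\gamma^2=\kappa/r$, $\sigma^2=\beta/r$, and

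$$
F^HF=\frac{\sigma^2}\theta\sum_{l\le P}d_l\,v_lv_l^H .
$$

Choose $B=\sigma^{-2}ZF^H$, which makes the discarded square vanish. Since $Zv_l=\theta u_l$ whenever $d_l>0$,

$$
BF=\sum_{l\le P}d_l\,u_lv_l^H,\qquad \sigma^{-2}\|ZF^H\|^2=\theta\sum_{l\le P}d_l .
$$

Hence (A.3) and (A.4) are equalities, and the system attains (A.5).

Finally, $Fv_l=0$ for $l>P$, so $BFF^H=SF^H$. It follows that

$$
B(FF^H+\sigma^2I_P)=(S+Z)F^H=TF^H=(\Gamma\Sigma_y\otimes C)(A^{\rm o})^H,
$$

which says that $B$ is the matrix (4). This proves optimality for every $N$ and $P$.

**Step 4: The limit.** Define

$$
f_z(x)=x\,(x-1/z)^+,\qquad \mathcal I_N(f)=\frac1N\sum_{l\le P}f(\lambda_l).
$$

Since ${\rm Tr}\,C=N$, we have $\|T\|^2=N\sum_i\phi_i^2$. By Steps 2 and 3,

$$
\min_{A,B}\mu_N(A,B)=\mu^{\rm MMSE}+\frac1K\Big(\sum_{i=1}^K\phi_i^2-\mathcal I_N(f_{\zeta_N})\Big). \tag{A.6}
$$

Let $f$ be continuous with $f(0)=0$. In case (i), every nonzero $\lambda_l$ has $l\le P$, so (2) gives

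$$
\mathcal I_N(f)\to\mathcal I(f)\triangleq\sum_{i=1}^K\frac1{2\pi}\int_0^{2\pi}f\big(\phi_i\sqrt{s(\omega)}\big)\,d\omega .
$$

In case (ii), $\lambda_l=\phi_{\lceil l/N\rceil}$, so counting terms gives

$$
\mathcal I_N(f)\to\mathcal I(f)\triangleq\sum_{i\le P_q}f(\phi_i)+(p-P_q)f(\phi_{P_q+1}).
$$

In both cases $\mathcal I$ is integration against a finite, compactly supported measure with positive mass on $(0,\infty)$. Hence $h(z)=\frac\beta p\,\mathcal I(\varphi(z\,\cdot))$ is continuous, zero at the origin, unbounded, and strictly increasing wherever it is positive. So $h(\zeta)=1$ has a unique solution, which is the $\zeta$ of the theorem.

Fix $0<a<\zeta<b$, so that $h(a)<1<h(b)$. The left side of (3) is nondecreasing in its argument and converges pointwise to $h$. Therefore $a<\zeta_N<b$ for all large $N$. Since $f_z$ is nondecreasing in $z$, for such $N$ we have

$$
\mathcal I_N(f_a)\le\mathcal I_N(f_{\zeta_N})\le\mathcal I_N(f_b).
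$$

Letting $N\to\infty$ and then $a,b\to\zeta$ shows that $\zeta_N\to\zeta$ and $\mathcal I_N(f_{\zeta_N})\to\mathcal I(f_\zeta)$.

Substitute this limit into (A.6), and use

$$
x^2-f_\zeta(x)=\frac{x^2}{\varphi(\zeta x)+1},\qquad\frac1{2\pi}\int_0^{2\pi}s(\omega)\,d\omega=1 .
$$

The result is (5) in case (i) and (6) in case (ii). ∎

## References

[1] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, vol. 67, 2019. arXiv:1807.08305.

[2] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Asymptotic task-based quantization with application to massive MIMO," *IEEE Trans. Signal Process.*, vol. 67, no. 15, 2019. arXiv:1811.10077.

[3] H. Ruan and F. Liu, "Task-based quantizer design for sensing with random signals," arXiv:2403.11187, 2024.

[4] G. Lee, I. Kim, Y. C. Eldar, A. L. Swindlehurst, H. Lee, M. Kim, and J. Choi, "Task-based quantization for channel estimation in RIS empowered mmWave systems," arXiv:2510.14649, 2025.

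[5] H. Atrsaei, M. Sarkiss, and M. Wigger, "Fundamental limits of quantized MIMO ISAC under Gaussian signaling," arXiv:2606.31301, 2026.

[6] K.-H. Lee and D. P. Petersen, "Optimal linear coding for vector channels," *IEEE Trans. Commun.*, vol. 24, no. 12, 1976.

[7] E. Johannesson, A. Rantzer, B. Bernhardsson, and A. Ghulchak, "Optimal linear joint source-channel coding with delay constraint," arXiv:1203.6318, 2012.

[8] P. Mianjy, R. Arora, and R. Vidal, "On the implicit bias of dropout," in *Proc. ICML*, 2018. arXiv:1806.09777.

[9] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, vol. 20, no. 4, 2010.

[10] C. Eckart and G. Young, "The approximation of one matrix by another of lower rank," *Psychometrika*, vol. 1, no. 3, 1936.

[11] D. P. Palomar, J. M. Cioffi, and M. A. Lagunas, "Joint Tx-Rx beamforming design for multicarrier MIMO channels: A unified framework for convex optimization," *IEEE Trans. Signal Process.*, vol. 51, no. 9, 2003.

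[12] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[13] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, no. 3, 2006.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
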